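# RECOVERY OF GENERALIZED KUHN-TUCKER MULTIPLIERS FROM PERTURBED PRIMAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the problem of minimizing $f(x)-v\cdot x+h(F(x)-u)$ over a solid convex set, with $f$ and $F$ of class $\mathcal C^2$ and $h$ convex, we ask whether the response of the primal stationary points to $(u,v)$ determines the multipliers when $f$, $F$ and $h$ are all unknown. We assume that $\operatorname{dom}h$ has interior and that no nontrivial combination of the components of $F$ is constant on an open set. If two such problems have the same response, for all $v$ and locally in $(x,u)$, their multipliers differ by the gradient of an exponential polynomial in $u$. On bounded sets of $u$, every exponential polynomial arises in this way after a linear substitution. When the two mappings $F$ have surjective Jacobians at a common point, only quadratics and real exponentials arise. In Rockafellar's model with a prescribed polyhedral multiplier set $Y$, the global response determines the multipliers of all such problems if and only if $Y$ has a vertex.

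**Keywords:** Generalized Kuhn-Tucker points, canonical perturbations, inverse optimization, exponential polynomials.

## 1. Introduction

Rockafellar [1] studied the family of problems

$$(\mathcal P(u,v))\qquad \text{minimize } f(x)-v\cdot x+h(F(x)-u)\ \text{ over } x\in X,$$

with parameters $u\in\mathbb R^m$, $v\in\mathbb R^n$ and $\mathcal C^2$ mappings $f:\mathbb R^n\to\mathbb R$, $F:\mathbb R^n\to\mathbb R^m$. Here $X$ will be a closed convex set with nonempty interior, and $h$ a closed proper convex function with effective domain $U$. In [1], $X$ is polyhedral and

$$h=(g+\delta_Y)^*,\qquad Y\ne\emptyset \text{ polyhedral},\quad g:\mathbb R^m\to\mathbb R \text{ convex and } \mathcal C^2. \tag{1.1}$$

A *generalized Kuhn-Tucker point* is a pair $(x,y)$ with $x\in X$ and

$$y\in\partial h(F(x)-u),\qquad v-\nabla f(x)-y\nabla F(x)\in N_X(x). \tag{1.2}$$

Under (1.1), these are the first-order conditions of [1], whose Lagrangian is $f(x)+y\cdot F(x)-g(y)$. Let $S(u,v)$ be the set of these pairs, and $Q(u,v)$ the set of their $x$-components, the *quasi-optimal* solutions.

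The main theorem of [1] differentiates $S$. That paper ends by distinguishing it from results, such as Shapiro's [2], about solutions unaccompanied by multipliers. We ask how much is really lost when the multipliers are dropped: *does $Q$ determine $S$?* An observer who knows none of $f$, $F$, $h$ sets the parameters and sees the decisions $x$, and would like to infer the prices $y$.

We therefore compare two problems with the same $X$ and $m$, marking the objects of the second with tildes. Put $k(x,u)=f(x)+h(F(x)-u)$.

**Proposition 1.** *Let $\mathcal N\subset\mathbb R^n\times\mathbb R^m$ be open and let $c$ be of class $\mathcal C^1$. If*

$$k(x,u)=\tilde k(x,u)+c(u) \tag{1.3}$$

*for all $(x,u)\in\mathcal N$ with $x\in X$, then for all $(x,u)\in\mathcal N$ and all $v,y$,*

$$(x,y)\in S(u,v)\iff (x,\,y+\nabla c(u))\in\tilde S(u,v). \tag{1.4}$$

**Proof.** In the smooth coordinates $(x,z)=(x,F(x)-u)$, the function $k+\delta_X$ becomes $f(x)+\delta_X(x)+h(z)$. Its Fréchet subgradients form the set $(\nabla f(x)+N_X(x))\times\partial h(z)$. Thus (1.2) says that $(v,-y)$ is a Fréchet subgradient of $k+\delta_X$ at $(x,u)$. Subtracting $c$ translates these subgradients by $(0,-\nabla c(u))$. □

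In the following examples, data that are not mentioned are the same in both problems.

**Example 1.** For equality constraints, $h=\delta_{\{0\}}$, the choice $\tilde f=f-c\circ F$ gives (1.3) with an arbitrary $\mathcal C^2$ function $c$.

**Example 2.** If $\lambda\cdot F\equiv0$ for some $\lambda\neq0$, take $\tilde h(z)=h(z)+\theta(\lambda\cdot z)$ with any smooth convex $\theta$. Then $c(u)=-\theta(-\lambda\cdot u)$.

**Example 3.** Let $m=1$, $h(z)=\frac12z^2$ and $\alpha>0$. The data $\tilde h=\alpha h$, $\tilde F=F/\alpha$, $\tilde f=f+\frac12(1-\alpha^{-1})F^2$ give $c(u)=\frac12(1-\alpha)u^2$.

**Example 4.** Let $m=1$ and $h(z)=e^z$. Then $\tilde F=\log(1+e^F)$ gives $c(u)=-e^{-u}$.

The first two examples leave an arbitrary function undetermined. Our main result is that once their two mechanisms are excluded, only finitely many parameters remain.

**Definition 1.** *A problem is nondegenerate if $U$ has nonempty interior and no function $\lambda\cdot F$ with $\lambda\neq0$ is constant on a nonempty open subset of $X$.*

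For analytic $F$, the second condition means that $F(X)$ lies in no hyperplane. When $F$ is nonlinear, it allows $m$ to be arbitrarily large even with $n=1$.

**Definition 2.** *Let $O\subset\mathbb R^n$ and $B\subset\mathbb R^m$ be open convex sets meeting $X$ and $U$ respectively, and let $\mathcal N=\{(x,u)\mid x\in O,\ F(x)-u\in B\}$. The two problems agree on $\mathcal N$ if*

$$x\in Q(u,v)\iff x\in\tilde Q(u,v)\qquad\text{for all }(x,u)\in\mathcal N,\ v\in\mathbb R^n.$$

Such sets $\mathcal N$ form a neighborhood base at every feasible pair $(x,u)$. The choice $O=\mathbb R^n$, $B=\mathbb R^m$ means that $Q=\tilde Q$. Throughout, we write

$$O_0=O\cap\operatorname{int}X,\qquad \Omega=B\cap\operatorname{int}U,\qquad \mathcal N_0=\{(x,u)\mid x\in O_0,\ F(x)-u\in\Omega\},$$

$$D=F-\tilde F,\qquad E=\operatorname{span}\{\nabla D(x)\xi\mid x\in O_0,\ \xi\in\mathbb R^n\}.$$

Under nondegeneracy, $\mathcal N_0$ is nonempty, open and connected.

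**Definition 3.** *An exponential polynomial is a finite sum $\sum_jP_j(u)e^{\lambda_j\cdot u}$ with complex polynomials $P_j$ and $\lambda_j\in\mathbb C^m$. Its order is the dimension of the space spanned by it and all its derivatives.*

That space is invariant under translations. Conversely, a distribution on a connected open set whose derivatives span a finite-dimensional space is an exponential polynomial, since it satisfies an ordinary differential equation with constant coefficients in each variable. We write $\partial_a$ for differentiation in the direction $a$, in the sense of distributions where necessary. Dot products on $\mathbb C^m$ are bilinear.

**Proposition 2.** *If two nondegenerate problems agree on $\mathcal N$, then*

$$\Omega=B\cap(\operatorname{int}\tilde U+D(x))\qquad\text{for every }x\in O\cap X. \tag{1.5}$$

*On $\mathcal N_0$, the function $k-\tilde k$ is continuous and locally independent of $x$.*

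**Proof.** A point $x\in X$ belongs to $Q(u,v)$ for some $v$ exactly when $F(x)-u\in\operatorname{dom}\partial h$. Hence $\operatorname{dom}\partial h$ and $\operatorname{dom}\partial\tilde h+D(x)$ coincide within $B$. Taking interiors gives (1.5).

It follows that $k$ and $\tilde k$ are locally Lipschitz on $\mathcal N_0$. Fix $u$, and let $(x,u)\in\mathcal N_0$ be a point where both are differentiable in $x$. Choose $v$ with $x\in Q(u,v)$. Then $v$ is a Fréchet subgradient of both $k(\cdot,u)$ and $\tilde k(\cdot,u)$, so their gradients coincide. By Rademacher's theorem this holds for almost every such $x$, and the difference is locally constant in $x$. □

## 2. Determination up to an exponential polynomial.

For $x\in O_0$ and $\xi\in\mathbb R^n$, put

$$p(t)=F(x+t\xi),\qquad q(t)=\tilde F(x+t\xi),\qquad r(t)=p(t)-q(t).$$

The derivatives $r'$ and $r''$ lie in $E$. With derivatives taken at $t=0$, define

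$$W_{x,\xi}(\lambda)=(\lambda\cdot q')\,r''+\big[(\lambda\cdot p')(\lambda\cdot q')-\lambda\cdot q''\big]\,r'. \tag{2.1}$$

This is a polynomial of degree at most two in $\lambda\in\mathbb C^m$, with values in the complexification $E_{\mathbb C}$ of $E$.

**Proposition 3.** *If both problems are nondegenerate, then for all but finitely many $\lambda\in\mathbb C^m$ the vectors $W_{x,\xi}(\lambda)$, with $(x,\xi)\in O_0\times\mathbb R^n$, span $E_{\mathbb C}$.*

**Proof.** We may assume $s=\dim E\geq1$. The exceptional set is the common zero set of the $s\times s$ determinants formed from these vectors in a basis of $E$. Suppose it is infinite. Then it contains an irreducible algebraic curve $Z$.

Over the function field $\mathbb C(Z)$, the vectors $W_{x,\xi}$ have rank less than $s$. After clearing denominators, we obtain linear functionals $\mu_\lambda$ on $E_{\mathbb C}$, polynomial in $\lambda$ and not identically zero on $Z$, such that

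$$\mu_\lambda(W_{x,\xi}(\lambda))=0\qquad\text{for all }\lambda\in Z\text{ and all }(x,\xi). \tag{2.2}$$

Choose distinct $\lambda^0,\lambda^1\in Z$ with $\lambda^0\ne0$ and $\mu_{\lambda^0}\neq0$. Consider the following conditions on $(x,\xi)$:

$$\mu_{\lambda^0}(r'(0))\ne0,\qquad \lambda^0\cdot q'(0)\ne0,\qquad (\lambda^1-\lambda^0)\cdot p'(0)\ne0.$$

The first defines a nonempty open set, by the definition of $E$. The other two define dense open sets, by nondegeneracy applied to real and imaginary parts. Fix $(x,\xi)$ satisfying all three.

For $\lambda\in Z$ near $\lambda^0$ and $t$ near $0$, equation (2.2) yields

$$\frac{d}{dt}\left[e^{\lambda\cdot p(t)}\,\frac{\mu_\lambda(r'(t))}{\lambda\cdot q'(t)}\right]
=\frac{e^{\lambda\cdot p(t)}}{(\lambda\cdot q'(t))^2}\,\mu_\lambda\big(W_{x+t\xi,\xi}(\lambda)\big)=0.$$

Fix a small $t\ne0$ and put $\sigma(\lambda)=\lambda\cdot(p(t)-p(0))$. Near $\lambda^0$ in $Z$ we then have

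$$e^{\sigma(\lambda)}=R(\lambda):=\frac{\mu_\lambda(r'(0))\;\lambda\cdot q'(t)}{\mu_\lambda(r'(t))\;\lambda\cdot q'(0)}.$$

Both $\sigma$ and $R$ belong to $\mathbb C(Z)$, which has transcendence degree one. Hence $\Pi(\sigma,R)=0$ for some nonzero polynomial $\Pi$.

The third condition gives $\sigma(\lambda^1)\ne\sigma(\lambda^0)$. Thus $\sigma$ has finite fibers on $Z$ and takes uncountably many values near $\lambda^0$. The entire function $\Pi(\zeta,e^\zeta)$ therefore vanishes identically. This is impossible, since the exponential function is transcendental. □

**Theorem 1.** *Suppose two nondegenerate problems agree on $\mathcal N$. Then there is a real exponential polynomial $c$, of order at most $m(2m)^m+2$, such that (1.3) and (1.4) hold for all $(x,u)\in\mathcal N$ with $x\in X$. Moreover, $\partial_wh$ is an exponential polynomial on $\Omega$ for every $w\in E$.*

**Proof.** We first derive differential equations for $h$ alone. Fix $x\in O_0$, $\xi\in\mathbb R^n$ and $z\in\Omega$. By Proposition 2, identity (1.3) holds near $(x,F(x)-z)$ with some continuous function $c$. Putting $\varphi(t)=(f-\tilde f)(x+t\xi)$ and $\zeta=q(t)-u$, we can write it as

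$$\tilde h(\zeta)=\varphi(t)+h(\zeta+r(t))-c(q(t)-\zeta).$$

Differentiate in $t$ with $\zeta$ fixed, regarding the terms as distributions in $\zeta$, and return to the variable $u$. This gives

$$(\partial_{r'}h)(p-u)=(\partial_{q'}c)(u)-\varphi'. \tag{2.3}$$

Differentiating in $t$ again, now with $u$ fixed, gives

$$(\partial_{r''}h+\partial_{p'}\partial_{r'}h)(p-u)=(\partial_{q''}c)(u)-\varphi''. \tag{2.4}$$

At $t=0$, differentiate (2.4) with respect to $u$ in the direction $q'$, and (2.3) in the direction $q''$. The right sides become equal, so

$$\partial_{q'}\partial_{r''}h+(\partial_{p'}\partial_{q'}-\partial_{q''})\,\partial_{r'}h=0 \tag{2.5}$$

near $z$. Since $z$ was arbitrary, (2.5) holds on $\Omega$ for every $(x,\xi)$.

Suppose $E\neq\{0\}$, and let $w_1,\dots,w_s$ be a basis of $E$. Given any $s$ of the vectors (2.1), write them as $\sum_iA_{ji}(\lambda)w_i$ for $j=1,\dots,s$. The corresponding equations (2.5) read $\sum_iA_{ji}(\partial)\,\partial_{w_i}h=0$. Multiplication by the adjugate matrix gives

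$$(\det A)(\partial)\,\partial_{w_i}h=0\qquad(i=1,\dots,s).$$

Let $I\subset\mathbb C[\lambda]$ be the ideal generated by all these determinants. They have degree at most $2m$, and their common zero set is finite by Proposition 3. Hence $m$ generic linear combinations of them also have a finite common zero set. Bézout's inequality then gives $\dim\mathbb C[\lambda]/I\le(2m)^m$.

Consequently the functions $\partial_wh$, $w\in E$, together with all their derivatives, span a space $\mathcal W$ of dimension at most $m(2m)^m$. This space consists of exponential polynomials and is invariant under translations. If $E=\{0\}$, the same holds with $\mathcal W=\{0\}$. This proves the last assertion.

Now take a product of balls $O'\times B'\subset\mathcal N_0$, on which $k-\tilde k=c(u)$. By nondegeneracy, the vectors $q'=\nabla\tilde F(x)\xi$ with $x\in O'$ span $\mathbb R^m$. Equation (2.3) therefore places every first derivative of $c$ in the space $\{\phi(-\,\cdot)\mid\phi\in\mathcal W\}+\mathbb C$. So $c$ is an exponential polynomial of order at most $\dim\mathcal W+2$. In particular $k-\tilde k$ is real-analytic on the connected set $\mathcal N_0$, and a single $c$ serves throughout $\mathcal N_0$.

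It remains to extend the identity

$$f(x)+h(z)=\tilde f(x)+\tilde h(z-D(x))+c(F(x)-z)$$

from $O_0\times\Omega$ to $(O\cap X)\times B$. By (1.5) and continuity, it holds on $(O\cap X)\times\Omega$. For $z\in B\cap\operatorname{cl}U$, approach $z$ along a segment from a point of $\Omega$. A closed proper convex function converges to its endpoint value along such a segment [3, Theorem 7.5], so the identity persists. For the remaining $z\in B$, both sides are $+\infty$ by (1.5). Thus (1.3) holds, and Proposition 1 gives (1.4). □

The bound on the order does not depend on $n$ or on the data. For problems of the form treated in [1], relation (1.4) also identifies the proto-derivatives of $S$ and $\tilde S$ through $(x',y')\mapsto(x',y'+\nabla^2c(u)u')$.

Examples 3 and 4 might suggest that only quadratics and simple exponentials can appear. In fact polynomial factors of every degree and arbitrary complex exponents occur.

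**Theorem 2.** *Let $c_0$ be a real exponential polynomial on $\mathbb R^d$. There exist $n$, $m=2n$ and a linear mapping $J:\mathbb R^d\to\mathbb R^m$ with the following property. For every $\rho>0$, there are two nondegenerate problems and a real exponential polynomial $c$ with $c\circ J=c_0$, such that (1.3) and (1.4) hold whenever $x\in X$ and $|u|<\rho$.*

*Both problems can be taken of the form (1.1), with $\mathcal C^\infty$ data $f,F,g$, the same bounded boxes $X$ and $Y$, and Lagrangians that are strongly convex-concave on $X\times Y$.*

**Proof.** Choose a nonzero finite-dimensional space of real exponential polynomials that contains $c_0$ and is closed under differentiation. Let $\mathcal A$ be the commutative real algebra of operators on this space generated by the identity and the derivatives $\partial_s$, $s\in\mathbb R^d$. Identify $\mathcal A$ with $\mathbb R^n$, and define $\theta(a)=((\exp a)c_0)(0)$. Taylor's formula gives $\theta(\partial_s)=c_0(s)$.

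Near a small box $X$ centered at $0\in\mathcal A$, power series define an analytic mapping $\pi(x)=\log(1+\exp x)$. Extend it smoothly to $\mathbb R^n$. By commutativity,

$$\theta(\pi(x)-a)-\theta(x-a)=\theta(-a)\qquad(x\in X,\ a\in\mathcal A). \tag{2.6}$$

Write $z=(z_1,z_2)\in\mathcal A\times\mathcal A$, and set

$$G=\begin{pmatrix}I&\frac12I\\ \frac12I&I\end{pmatrix},\qquad \tilde F(x)=\big(x,\ 2\pi(x)-2x\big),\qquad F=G\tilde F,$$

$$h(z)=\tfrac K2|z|^2+\theta(z_1),\qquad \tilde h(z)=\tfrac K2\,z\cdot Gz+\theta(z_1),$$

$$f(x)=K'|x|^2,\qquad \tilde f=f+\tfrac K2F\cdot(F-\tilde F).$$

The first block of $F$ is $\pi$. Expanding the quadratic terms and using (2.6), we obtain (1.3) with

$$c(u)=\theta(-u_1)-\tfrac K2\,u_1\cdot u_2.$$

Thus $c\circ J=c_0$ for $Js=(-\partial_s,0)$.

Both $F$ and $\tilde F$ are invertible linear images of $(x,\pi(x))$. If $\alpha\cdot x+\beta\cdot\pi(x)$ is constant on an open subset of $X$, it is constant on $X$ by analyticity. Differentiation at $x=t1$ gives $\alpha+\frac{e^t}{1+e^t}\beta=0$ for all small $t$, whence $\alpha=\beta=0$. This verifies the condition on $F$ and $\tilde F$ in Definition 1.

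Now cut $\theta$ off smoothly outside a ball containing all arguments that arise for $x\in X$ and $|u|\le\rho$. For large $K$, the resulting $h$ and $\tilde h$ have bounded, uniformly positive definite Hessians. Their conjugates $g$ and $\tilde g$ are then finite, smooth and strongly convex.

Take a box $Y$ containing $\nabla h(F(x)-u)$ and $\nabla\tilde h(\tilde F(x)-u)$ for all those $(x,u)$. Replacing $h$ and $\tilde h$ by $(g+\delta_Y)^*$ and $(\tilde g+\delta_Y)^*$ leaves them finite everywhere and changes none of the values used in (1.3). Finally, a large $K'$ makes both Lagrangians strongly convex in $x$ on $X\times Y$. Proposition 1 gives (1.4). □

## 3. Full rank and global agreement.

We now use the convexity of $h$ more fully. In the situation of Theorem 1,

$$\text{if } w\in E \text{ and } \partial_w^2h=0 \text{ on a nonempty open subset of }\Omega,\text{ then }\partial_wh\text{ is constant on }\Omega. \tag{3.1}$$

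Indeed, the distributional Hessian of $h$ is positive semidefinite. The Cauchy-Schwarz inequality therefore gives $\nabla\partial_wh=0$ on that subset, and $\partial_wh$ is analytic on $\Omega$.

**Theorem 3.** *Suppose two nondegenerate problems agree on $\mathcal N$, and that $\nabla F(x)$ and $\nabla\tilde F(x)$ both have rank $m$ at some $x\in O\cap X$. Then the function in Theorem 1 has the form*

$$c(u)=P(u)+\sum_{i=1}^{\ell}\alpha_ie^{\lambda_i\cdot u},$$

*where $\deg P\le2$ and the $\lambda_i$ are real and linearly independent. Unless $c$ is affine, there are linear coordinates in which $h(z)=\theta(z_1)+h_0(z_2,\dots,z_m)$ on $\Omega$, with $\theta(t)=\alpha t^2+\beta t$ or $\theta(t)=\alpha e^t+\beta t$ and $\alpha>0$.*

**Proof.** We may take $x\in O_0$. Restrict attention to an $m$-dimensional affine subspace through $x$ on which both Jacobians are invertible, and use $q=\tilde F$ as a local coordinate there. Then $F=q+D(q)$. At the base point let $M=\nabla D(q)$, so that $I+M$ is invertible and the range of $M$ lies in $E$.

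Put $\gamma(z)=-c(F(x)-z)$, and let $\equiv$ denote equality on $\Omega$ up to an additive constant. Equation (2.3) with $q'=a$, and its derivative with respect to $q$ in the direction $b$, give

$$\partial_a\gamma\equiv\partial_{Ma}h,\qquad \partial_{(I+M)b}\,\partial_a\gamma\equiv-\partial_{\nabla^2D(q)[a,b]}\,h. \tag{3.2}$$

Fix a nonzero test function $\psi\ge0$ supported in $\Omega$, and define the positive semidefinite form $\langle a,b\rangle=\int\psi\,\partial_a\partial_bh$. The operator $M$ is self-adjoint for it, because $\langle Ma,b\rangle=\int\psi\,\partial_a\partial_b\gamma$.

Let $\mathcal V$ be the space of the functions $\partial_a\gamma$ modulo constants. We claim that $\mathcal V$ is closed under differentiation. By (3.2), each second derivative of $\gamma$ satisfies $\partial_a\partial_b\gamma\equiv\partial_wh$ for some $w\in E$. If $M\nu$ is a null vector of the form, then $\partial_\nu\gamma\equiv0$ by (3.1) and (3.2), so

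$$\langle\nu,w\rangle=\int\psi\,\partial_\nu\partial_a\partial_b\gamma=0.$$

Modulo null vectors, $w$ is thus orthogonal to the kernel of the self-adjoint operator $M$, and hence lies in its range. So $w-Md$ is null for some $d$. By (3.1), $\partial_wh\equiv\partial_{Md}h\equiv\partial_d\gamma$, which proves the claim.

The formula

$$(\partial_a\gamma,\partial_b\gamma)=\langle Ma,Mb\rangle=\int\psi\,\partial_{Mb}(\partial_a\gamma)$$

defines a symmetric form on $\mathcal V$, and it is positive definite by (3.1). Each operator $\partial_d$ is self-adjoint for it, since

$$(\partial_d\partial_a\gamma,\partial_b\gamma)=\int\psi\,\partial_d\partial_{Ma}\partial_{Mb}h$$

is symmetric in $a$ and $b$. These operators commute, so $\mathcal V$ has a basis of joint eigenvectors with real eigenvalues.

Such an eigenvector $\phi$ satisfies $\nabla\phi=\phi\lambda+\eta$ for some real vectors $\lambda,\eta$. If $\lambda=0$, it is affine. Otherwise the symmetry of $\nabla^2\phi$ makes $\eta$ a multiple of $\lambda$, and $\phi\equiv\alpha e^{\lambda\cdot z}$. Therefore $\gamma$ is a polynomial of degree at most two plus a sum $\sum\alpha_ie^{\lambda_i\cdot z}$, with distinct nonzero $\lambda_i$ and each $e^{\lambda_i\cdot z}$ in $\mathcal V$.

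Writing $e^{\lambda_i\cdot z}\equiv\partial_{a_i}\gamma$, we find $\alpha_j\,\lambda_j\cdot a_i=\delta_{ij}$. The $\lambda_i$ are thus independent, and $c$ has the stated form.

If $c$ is not affine, then $\mathcal V\ne\{0\}$. An eigenvector provides $w\in E$ for which $\partial_wh$ is a nonconstant affine function, or an exponential plus a constant, of a single linear form $\lambda\cdot z$. By (3.1), $\lambda\cdot w\ne0$. Take $z_1=\lambda\cdot z$, and choose the other coordinates to vanish on $w$. Integration along $w$ in the convex set $\Omega$ gives the splitting of $h$, and convexity gives $\alpha>0$. □

Under the rank condition, then, the multipliers are determined up to a constant vector unless $h$ contains one of the penalties of Examples 3 and 4 as a separate summand. With global agreement, the rank condition is often unnecessary.

**Theorem 4.** *Suppose two nondegenerate problems have $Q=\tilde Q$, and that $h$ satisfies one of the following conditions:*

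*(a) $h$ is finite and affine on some nonempty open set;*

*(b) $h(z+tw)=o(t^2)$ as $|t|\to\infty$ along every line contained in $\operatorname{int}U$.*

*Then there is a vector $b$ such that $\tilde S(u,v)=S(u,v)+(0,b)$ for all $(u,v)$.*

**Proof.** Here $\Omega=\operatorname{int}U$. It suffices to show that $\partial_wh$ is constant for every $w\in E$. Then (2.3) makes $c$ affine, and (1.4) applies. Under (a), constancy follows from (3.1).

Assume (b). By (1.5), $\Omega$ is invariant under translation by each $D(x)-D(x')$ with $x,x'\in X$. Being convex, it is invariant under their span $E$. For $z\in\Omega$ and $w\in E$, the function $\phi(t)=h(z+tw)$ is therefore a convex exponential polynomial on $\mathbb R$ that is $o(t^2)$.

A nonzero trigonometric sum does not tend to zero at either end of the line. Hence the growth bound forces $\phi(t)=A_0(t)+tA_1(t)$ with trigonometric sums $A_0,A_1$. Now

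$$\phi''=A_0''+2A_1'+tA_1''\ge0\qquad\text{on }\mathbb R.$$

By almost periodicity this requires $A_1''=0$, so $A_1$ is constant. Then $A_0$ is bounded and convex, hence constant. Thus $\partial_w^2h=0$, and (3.1) finishes the proof. □

Neither condition is imposed on $\tilde h$. Condition (b) covers every Lipschitz penalty and the indicator of every solid closed convex set.

If in addition $h$ is affine along no line in $\operatorname{int}U$, the proof gives $E=\{0\}$, and the data themselves are recovered. For some vector $a$ one has $\tilde F=F-a$ on $X$. Up to additive constants, $\tilde h(z)=h(z+a)+b\cdot z$, and $\tilde f=f-b\cdot F$ on $X$.

**Corollary.** *Let $Y\subset\mathbb R^m$ be a nonempty polyhedral set. The implication $Q=\tilde Q\Rightarrow S=\tilde S$ holds for all pairs of nondegenerate problems of the form (1.1) with this $Y$ if and only if $Y$ has a vertex.*

**Proof.** If $y^0$ is a vertex, then $h$ is affine on $\nabla g(y^0)+N_Y(y^0)$, a set with nonempty interior. So Theorem 4(a) applies. As $(u,v)$ varies, the multipliers of either problem range over exactly $Y$. Hence $Y+b=Y$, and $b=0$ because $Y$ contains no line.

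If $Y$ has no vertex, then $Y=\mathbb R\times Y'$ in suitable orthonormal coordinates. With $g(y)=\frac12|y|^2$, the function $h$ has the separate summand $\frac12z_1^2$. Take $F$ to be the identity and apply Example 3 to the first coordinate, with $\alpha\ne1$. This leaves $Y$ and $Q$ unchanged but alters $S$. □

These results may be compared with several lines of earlier work. Proposition 2 is an elementary case of the principle that subgradients determine a function up to a constant; see [3, Theorem 24.9], Poliquin [4], and Thibault and Zagrodny [5]. That principle leaves $c(u)$ arbitrary, and we know of no earlier general restriction on it. Recent stability theory for composite problems, as in [6] and [7], takes the data as given. Inverse optimization [8] typically works with known constraints or with data in a prescribed finite-dimensional family.

As a functional equation, (1.3) is related to that of Levi-Civita. The link between exponential polynomials and finite-dimensional translation-invariant spaces is classical [9]. Almira and Shulman [10] treat several unknown functions whose arguments are given by invertible linear mappings, and Lundberg [11] treats a related one-variable equation with unknown inner functions. In Theorem 1 the shifts are unknown and nonlinear, and they may trace out no more than a curve in $\mathbb R^m$.

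The idea in Proposition 3 of regarding exponents as complex unknowns in a Wronskian-type equation, and then excluding curves of solutions, is adapted from work on unit equations in function fields [12], [13]. Identity (1.3) reduces to an equation of that kind when $h$ and $\tilde h$ are multiples of a single exponential.

Theorem 2 concerns bounded sets of perturbations $u$. We have not determined which exponential polynomials can occur when $Q=\tilde Q$ globally and neither Theorem 3 nor Theorem 4 applies.
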